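# A short proof that deciding the K-dimension is **PSPACE**-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Littlestone's K-dimension, now usually called the Littlestone dimension, counts the mistakes that are unavoidable in learning a concept class online. In 2000 Schaefer proved that deciding it is **PSPACE**-complete for classes described by circuits. We give a shorter proof. Write down the game tree of a quantified Boolean formula with every existential move listed twice, and take the paths to satisfying assignments as concepts. One induction shows that the K-dimension equals the number of variables exactly when the formula is true. The circuit for this class just evaluates the quantifier-free part of the formula and performs a prefix test.

## 1 Introduction

In Littlestone's mistake-bound model [4] a learner is shown one point after another. Each time it guesses whether the point lies in an unknown concept from a known class $\mathcal C$, and is then told the answer. Littlestone proved that the worst-case number of wrong guesses made by the best learner is a combinatorial parameter of the class, its K-dimension $K(\mathcal C)$.

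The cost of computing this parameter depends on how the class is written down. For incidence matrices, Frances and Litman [2] showed that it is at least as hard to compute as the VC dimension, and Manurangsi and Rubinstein [5] proved a conditional quasi-polynomial lower bound even for approximating it. For circuits, Schaefer [6] showed that the decision problem is **PSPACE**-complete. His is the only earlier proof we know of. It develops two operations on concept classes, which simulate the maximum and the minimum of K-dimensions, and applies them recursively to a circuit with parameters.

Here we define the class in one step, in such a way that a true formula corresponds to the largest dimension the height of the game tree permits. A decision tree reaching that dimension cannot afford to skip a move of the game, and so no gadget for the minimum is needed.

Two ingredients are taken from [6]: the argument for membership in **PSPACE**, and the treatment of existential choices by duplicating them and marking each copy with a point. The only outside result our proof uses is the **PSPACE**-completeness of quantified Boolean formulas.

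## 2 The K-DIMENSION problem

Fix a finite universe of *points*. Its subsets are called *concepts*, and a set of concepts is a *concept class*.

**Definition 2.1** *A* decision tree of depth $d$ for $\mathcal C$ *is a complete binary tree with $2^d$ leaves, carrying a point at each internal node and a concept of $\mathcal C$ at each leaf. The point at a node must belong to every concept in the right subtree of that node, and to no concept in the left subtree. The* K-dimension $K(\mathcal C)$ *is the largest depth of a decision tree for $\mathcal C$. A class with no concepts has dimension $-1$.*

Subtrees of decision trees are again decision trees. Also, a point that labels a node lies in some concept of the class and is missing from another. In particular, points that lie in no concept do not affect the dimension.

The problem studied in [6] is the following.

**K-DIMENSION**

*Instance:* A Boolean circuit $C(w,x)$ with inputs $w\in\{0,1\}^l$ and $x\in\{0,1\}^m$, and an integer $k\ge 1$.

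*Question:* Does the class $\mathcal C(C)$ of all sets $\{x : C(w,x)=1\}$, for $w\in\{0,1\}^l$, have K-dimension at least $k$?

**Theorem 2.2 (Schaefer [6])** K-DIMENSION *is* **PSPACE**-*complete under polynomial-time many-one reductions.*

## 3 K-DIMENSION is PSPACE-complete

We first associate a concept class with a formula and prove one lemma about it. Let

$$\Psi=(Q_1z_1)\cdots(Q_nz_n)\,\varphi(z_1,\dots,z_n)$$

be a quantified Boolean formula with $\varphi$ in 3-CNF. Deciding the truth of such formulas is **PSPACE**-complete under polynomial-time many-one reductions ([7]; see also [3, Problem LO11]). By adding an unused variable we may assume that $n\ge1$ and $Q_1=\exists$.

A *position* is a word $u=a_1\cdots a_j$ with $0\le j\le n$, where

$$a_i\in\{0,1\}\ \text{ if } Q_i=\forall,\qquad\qquad a_i\in\{0,1,2,3\}\ \text{ if } Q_i=\exists .$$

Its *children* are the positions that extend it by one letter. We call $u$ *true* if $(Q_{j+1}z_{j+1})\cdots(Q_nz_n)\,\varphi$ holds when $z_i=a_i \bmod 2$ for all $i\le j$. Thus the empty word $\varepsilon$ is true if and only if $\Psi$ is.

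The points are the nonempty positions. For $w\in\{0,1,2,3\}^n$ put

$$D_w:=\begin{cases}\text{the set of nonempty prefixes of } w & \text{if $w$ is a true position,}\\ \emptyset&\text{otherwise,}\end{cases}$$

where a word counts as a prefix of itself. Let $\mathcal C$ be the class of all $D_w$.

For a nonempty position $u$ let $\mathcal C_u$ consist of the concepts in $\mathcal C$ that contain $u$, and let $\mathcal C_\varepsilon:=\mathcal C$. Two facts are immediate from the definition. If $v$ extends $u$, then $\mathcal C_v\subseteq\mathcal C_u$. If $|u|<n$, then each nonempty concept in $\mathcal C_u$ contains exactly one child of $u$.

**Lemma 3.1 (Game tree)** *Every position $u$ satisfies $K(\mathcal C_u)\le n-|u|$, with equality if and only if $u$ is true.*

**Proof** We use induction on $h=n-|u|$. If $h=0$, then $\mathcal C_u=\{D_u\}$ when $u$ is true, and $\mathcal C_u$ has no concepts otherwise. The dimensions are $0$ and $-1$, as required. Now let $h\ge1$.

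Suppose $u$ is true. Then it has two different true children $v$ and $v'$: at a universal quantifier both children are true, and at an existential quantifier each truth value is represented twice. By induction, $\mathcal C_v$ and $\mathcal C_{v'}$ have decision trees of depth $h-1$. The point $v$ lies in every concept of $\mathcal C_v$ and in none of $\mathcal C_{v'}$. Joining the two trees under a root labeled $v$ shows that $K(\mathcal C_u)\ge h$.

Conversely, suppose $\mathcal C_u$ has a decision tree of depth $d\ge h$. We must show that $d=h$ and that $u$ is true. Let $v$ be the point at the root. Some concept of $\mathcal C_u$ contains $v$, so $u$ and $v$ are prefixes of a common word. Some concept of $\mathcal C_u$ omits $v$, so $v$ is not a prefix of $u$. Hence $v$ properly extends $u$. The right subtree is a decision tree for $\mathcal C_v$, so by induction

$$h-1\;\le\; d-1\;\le\; K(\mathcal C_v)\;\le\; n-|v|\;\le\; h-1. \tag{1}$$

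Equality holds throughout. Therefore $d=h$, the position $v$ is a child of $u$, and, again by induction, $v$ is true.

If $Q_{|u|+1}=\exists$, this makes $u$ true. If $Q_{|u|+1}=\forall$, then $u$ has just one other child $v'$. Moreover $u\ne\varepsilon$, because $Q_1=\exists$, so all concepts in $\mathcal C_u$ are nonempty. Those that omit $v$ therefore contain $v'$, and the left subtree is a decision tree of depth $h-1$ for $\mathcal C_{v'}$. By induction $v'$ is true as well, and hence so is $u$. $\diamondsuit$

**Example.** For $\Psi=(\exists z_1)(\forall z_2)[z_1]$ the nonempty concepts are $\{3,30\}$, $\{3,31\}$, $\{1,10\}$ and $\{1,11\}$. In this order they are the leaves of a decision tree of depth two, with the point $1$ at the root, $31$ at its left child and $11$ at its right child. Without the duplicate move $3$ there would be too few concepts for such a tree.

We turn to the proof of Theorem 2.2, starting with membership in **PSPACE** as in [6]. Different leaves of a decision tree carry different concepts, so an instance with $k>l$ can be rejected. For $k\le l$ consider the sentence

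$$(\exists x_1)(\forall b_1)\cdots(\exists x_k)(\forall b_k)(\exists w)\ \bigwedge_{j=1}^k\,[\,C(w,x_j)=b_j\,],$$

where $x_j\in\{0,1\}^m$, $b_j\in\{0,1\}$ and $w\in\{0,1\}^l$. A winning strategy for the existential player assigns a point to each node $b_1\cdots b_{j-1}$ and a consistent concept to each leaf $b_1\cdots b_k$. This is the same thing as a decision tree of depth $k$, so the sentence holds if and only if $K(\mathcal C(C))\ge k$. Depth-first evaluation stores one value per variable and evaluates $C$, which takes polynomial space.

For hardness it remains to write down a circuit for the class $\mathcal C$.

**Lemma 3.2** *From $\Psi$ one can compute in polynomial time a circuit $C$ such that $K(\mathcal C(C))\ge n$ if and only if $\Psi$ is true.*

**Proof** Write the $i$th letter of $w\in\{0,1,2,3\}^n$ as $2y_i+z_i$ with bits $y_i,z_i$. Encode a point by $n$ blocks $s_ip_iq_i$ of three bits, using $1pq$ for the letter $2p+q$ and padding on the right with blocks $000$. Let $C(w,x)$ be the conjunction of

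$$\varphi(z_1,\dots,z_n)\ \wedge\bigwedge_{i:\,Q_i=\forall}\neg y_i$$

and

$$s_1\ \wedge\ \bigwedge_{i<n}(s_{i+1}\to s_i)\ \wedge\ \bigwedge_{i\le n}\big(p_i\leftrightarrow (s_i\wedge y_i)\big)\ \wedge\ \bigwedge_{i\le n}\big(q_i\leftrightarrow (s_i\wedge z_i)\big).$$

The first formula says that $w$ is a true position, and the second that $x$ encodes a nonempty prefix of $w$. The circuit consists of $\varphi$ and $O(n)$ further gates, and can be written down in polynomial time.

For each $w$ it accepts exactly the codes of the points in $D_w$. Strings that encode no point lie in no concept, so $K(\mathcal C(C))=K(\mathcal C)$. Now apply Lemma 3.1 with $u=\varepsilon$. $\diamondsuit$

This completes the proof of Theorem 2.2.

## 4 Comparison between the proofs

The induction in [6] maintains two exact values: a true subformula has some dimension $k$, and a false one has dimension $k-1$. Existential quantifiers are handled by a disjoint union [6, Lemma 3.1], and our inspection of the right subtree of the root comes from the proof of that lemma. Universal quantifiers are handled by a marked union [6, Lemma 3.2]. This takes two copies of each of two classes, adds three new points, and requires a case analysis of the top two levels of a decision tree. The circuit is then built by iterating three transformations, and its size is bounded quadratically.

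Lemma 3.1 above asks only whether the dimension reaches the upper bound $n-|u|$. For a false position it may fall short by any amount. The chain (1) proves the upper bound, locates the root and finds a true child all at once, for both kinds of quantifier. The marked union, the exact value in the false case and the recursive construction of the circuit all become unnecessary.

The explicit form of the reduction also shows how special the hard instances are. Every conjunct of $C$ outside $\varphi$ involves at most three variables, so $C$ can be written as a 3-CNF formula with only $O(n)$ more clauses than $\varphi$.

Furthermore, $\mathcal C$ has VC dimension at most one. If one of two points is a prefix of the other, no concept contains the longer without the shorter. Otherwise no concept contains both. This is the standard argument for initial segments of a tree, for which see Ben-David [1]. (The unions in [6] also produce tree-like classes, although this is not pointed out there.) Hence K-DIMENSION remains **PSPACE**-hard for classes of VC dimension at most one that are given by 3-CNF formulas.
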